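\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{lemma}[thm]{LEMMA}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ov}{ov}

\begin{document}
\title{Approximate Reachability by Time-Invariant Feedback\\ for Analytic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
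We study control-affine, real-analytic systems that switch at random among countably many modes. The state jumps through analytic, possibly non-invertible maps, and the controls take values in a convex body. We assume that there is no explosion and that the inter-jump times have conditional densities. Steering such a system close to a random target seems to require a clock and a record of the past. We prove that smooth feedbacks of the current mode and state, which have neither, generate a dense set of predictable controls, for every switching law and every initial law, if and only if two conditions hold: the Lie algebra of each mode has dimension at least three at every point, and each jump map has rank at least two somewhere on each orbit. Under these conditions, every approximately reachable target is approximately reachable by such a feedback. For piecewise linear Markov switch systems, the conditions are two Kalman-type rank inequalities. As an application, mass-action networks with three species and mode-dependent rates approximate in probability every continuous adapted process in the positive orthant of $\R^3$. The corresponding statement for two species is false.
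\end{abstract}
\noindent\textbf{\textit{AMS MSC:}} 93B03, 93B05, 93B52, 93E20, 60J76\\
\textbf{\textit{Keywords:}} Reachability; Controlled switch process; Time-invariant feedback; Lie algebra rank; Non-Markovian control; Stochastic gene networks

\section{Introduction}

A switched system couples a mode $\Gamma$, which jumps at random times $T_j$, with a Euclidean component $X$ obeying
\begin{equation}\label{sys}
\dot X_t=f_{\Gamma_t}(X_t,u_t)\ \text{ between jumps},\qquad X_{T_j}=g_{\Gamma_{T_j-},\Gamma_{T_j}}\big(X_{T_j-}\big),\qquad t\in[0,T].
\end{equation}
In a gene network, $\Gamma$ is the state of the promoters, $X$ is a vector of concentrations and the control $u$ acts on reaction rates. A target $\xi$ is a functional of the whole switching path. It is \textit{approximately reachable} if predictable controls bring $X_T$ arbitrarily close to it.

For linear dynamics with multiplicative jumps, approximate controllability was studied in \cite{GM,GGR}, and Goreac \cite{Goreac} characterized the approximately reachable targets through a backward stochastic Riccati equation. The controls synthesized in \cite{Goreac} depend on the time and on all previous jumps. The conclusion of that paper makes two points. First, controls that approach a feasible target are not expected to have a closed-loop form. Second, realistic networks are polynomial, so a nonlinear theory is needed to assess such models against data.

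This paper addresses both points. We ask when \textit{every} predictable control of a nonlinear system (\ref{sys}) is a limit of controls
\[u_t=\kappa(\Gamma_{t-},X_{t-}),\]
where $\kappa$ is smooth and does not depend on time. For analytic control-affine systems (Assumptions \ref{AssNoise} and \ref{AssCoeff}), Theorem \ref{ThMain} gives a complete answer. Density holds for all switching laws and initial laws if and only if each mode has Lie rank at least three and each jump map has rank at least two on each orbit. A single input can suffice, whatever the dimension of $X$, and the system need not be controllable. Thus, although the optimal controls of \cite{Goreac} depend on the path, under these conditions they are limits of time-invariant closed-loop controls (Corollary \ref{CorLinear}). The theorem also limits what model validation can achieve. With three or more species, switched mass-action networks of unrestricted order approximate every positive continuous adapted process (Corollary \ref{CorSpecies}).

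Memory is known to be dispensable for particular objectives. Dynamic programming gives Markov policies for additive costs. For piecewise deterministic processes, these policies select an open-loop control after each jump \cite{Vermes,Davis}. Mimicking theorems \cite{Gyongy} reproduce one-dimensional marginals. More recently, static feedback was shown to suffice for the stabilization of switched systems \cite{ADG}, and time-dependent linear feedback for the null control of linear It\^o equations \cite{LW}. These results do not reproduce a given functional of the noise. Classes of controls that do, such as signature controls \cite{BBHRN}, add more and more auxiliary variables. Here no variable is added. The situation is different for non-degenerate diffusions, where the laws generated by relaxed Markov controls form a compact set \cite{Borkar}, so that limits remain Markovian. In the absence of jumps, our problem is related to the approximation of maps and of generalized flows by smooth time-dependent flows \cite{BG,Shnirelman}, and to the realization of diffeomorphisms by time-dependent feedback \cite{AC,Raginsky}.

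The intuition is as follows. A small change of the control can write information into the fine position of the state. Recording a history in a continuous variable is a known device, for instance in repeated games \cite{BCS}. In our setting this information must survive two things. The first is a non-invertible jump at an unknown time. We handle it by making two coordinates of the would-be post-jump state follow prescribed algebraic curves. It follows that, for a generic control, the post-jump state determines the entire past. The second is that trajectories with different pasts must never visit the same point in the same mode, even at different times, although they may fill open sets. We handle it by compressing each family of trajectories onto thin tubes around a randomly shifted lattice. A given curve misses these tubes with high probability. The tubes have codimension two, and one more dimension is used by the motion along them. This is the origin of the number three.

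Section \ref{SecPrel} describes the model. Section \ref{SecBasic} introduces the rank conditions, their necessity and some examples. The main theorem and its consequences are stated in Section \ref{SecMain}, and the structural results behind it in Section \ref{SecStruct}. After a short conclusion, Section \ref{SecProofs} contains all the proofs.

\section{Preliminaries}\label{SecPrel}
\subsection{General Notations}

We fix a horizon $T>0$, an open set $O\subset\R^n$, and a compact convex set $U\subset\R^d$ with non-empty interior, $d\geq1$. The set $E$ of modes is at most countable and discrete. The permitted transitions form a set $\mathcal E$ of pairs $(\gamma,\theta)\in E^2$ with $\gamma\neq\theta$. We write $\UU:=\mathbb L^1([0,T];U)$ and denote the $\mathbb L^1$-norm by $\norm{\cdot}$. A vector field $F$ acts on functions as a derivation, and $e^{sF}$ is its flow.

A \textit{noise} is a pair $(X_0,\Gamma)$. Here $X_0$ is an $O$-valued random variable, and $\Gamma$ is a right-continuous piecewise constant process with transitions in $\mathcal E$. We set $T_0:=0$ and denote the successive jump times by $T_j\in(0,\infty]$. On $\{T_j<\infty\}$, we set
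\[\gamma_j:=\Gamma_{T_j},\qquad S_j:=T_j-T_{j-1},\qquad e_j:=(X_0,\gamma_0,S_1,\gamma_1,\ldots,S_j,\gamma_j),\]
and we call $e_j$ the \textit{history}. Every noise is required to satisfy the following.

\begin{assumption}\label{AssNoise}
Almost surely $T_j\to\infty$. Conditionally on $e_j$, the law of $S_{j+1}$ is absolutely continuous on $(0,\infty)$ (it may charge $\infty$).
\end{assumption}

No Markov property is assumed. The filtration is $\mathcal F_t:=\sigma(X_0,\Gamma_s:s\leq t)$.

\subsection{Controlled Systems. Feedbacks}

\begin{assumption}\label{AssCoeff}
For $\gamma\in E$, one has $f_\gamma(x,u)=f^0_\gamma(x)+\sum_{l=1}^du_lf^l_\gamma(x)$, where the $f_\gamma^l$ are real-analytic vector fields on $O$. For every measurable $U$-valued control, the solutions of $\dot x=f_\gamma(x,u)$ exist in $O$ for all positive times. For $(\gamma,\theta)\in\mathcal E$, the map $g_{\gamma,\theta}:O\to O$ is real-analytic.
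\end{assumption}

Both assumptions are in force throughout. We let $\mathcal U$ be the set of predictable $U$-valued processes, with the distance $\EE\int_0^T|u_t-u'_t|dt$. The solution of (\ref{sys}) starting from $X_0$ is denoted by $X^u$. By Gronwall's inequality, applied path by path, convergence in $\mathcal U$ implies uniform convergence of the solutions in probability.

\begin{definition}
A \textbf{feedback} is a map $\kappa:E\times\R^n\to U$ such that each $\kappa(\gamma,\cdot)$ is locally Lipschitz. It is \textbf{smooth} if these functions are $C^\infty$. We denote by $X^\kappa$ the closed-loop solution of (\ref{sys}) and by $u^\kappa_t:=\kappa(\Gamma_{t-},X^\kappa_{t-})$ its control.

A random variable $\xi$ is \textbf{approximately reachable} from $X_0$ if it is a limit in probability of variables $X_T^u$, $u\in\mathcal U$. It is \textbf{approximately reachable in closed loop} if it is a limit in probability of variables $X_T^\kappa$ with $\kappa$ smooth.
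\end{definition}

\subsection{Orbits}

Let $\mathfrak L_\gamma(x)\subset\R^n$ be the evaluation at $x$ of the Lie algebra generated by $f_\gamma^0,\ldots,f_\gamma^d$. The same algebra is generated by the fields $f_\gamma(\cdot,u^i)$ for any affinely independent $u^0,\dots,u^d$. We use the following classical facts (see \cite[Chapters 5 and 8]{AS} and \cite{Krener}).
\begin{itemize}
\item[(O1)] (Nagano--Sussmann) The set $O$ is partitioned into connected immersed analytic submanifolds $M$, the \textit{orbits} of $\gamma$, with $T_xM=\mathfrak L_\gamma(x)$. A trajectory of the mode $\gamma$ stays in one orbit.
\item[(O2)] (Krener) Suppose that a family of analytic fields generates a Lie algebra of dimension at least $k$ at $x$. Then it contains fields $F_1,\ldots,F_k$ such that $\Psi(s):=e^{s_kF_k}\circ\cdots\circ e^{s_1F_1}(x)$ has rank $k$ at some arbitrarily small $s\in(0,\infty)^k$.
\item[(O3)] For any composition $\Psi$ of flows, $\partial_1\Psi$ is the vector $F_1(x)$ transported by the flow. The difference $\partial_i\Psi-\partial_{i+1}\Psi$ is the vector $F_i-F_{i+1}$, evaluated at the $i$-th switching point and transported by the remaining flow.
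\end{itemize}
We also use that the zero set of a non-zero analytic function on an orbit $M$ has Hausdorff dimension at most $\dim M-1$.

\section{Basic Results and Examples}\label{SecBasic}
\subsection{Two Rank Conditions}

\begin{itemize}
\item[\textbf{(H1)}] For all $\gamma\in E$ and $x\in O$, one has $\dim\mathfrak L_\gamma(x)\geq3$.
\item[\textbf{(H2)}] For every $(\gamma,\theta)\in\mathcal E$ and every orbit $M$ of $\gamma$, the restriction of $g_{\gamma,\theta}$ to $M$ has rank at least $2$ at some point.
\end{itemize}
If the jump maps are local diffeomorphisms, and in particular if $X$ does not jump, then (H1) implies (H2). The failure of either condition is detected by very simple noises.

\begin{proposition}\label{PropNec}
Assume that (H1) or (H2) fails. Consider a homogeneous Markov chain with bounded total jump rates, whose positive rates are exactly those indexed by $\mathcal E$. Then, for a suitable initial mode and a suitable independent $X_0$ taking at most two values, the controls generated by feedbacks are not dense in $\mathcal U$.
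\end{proposition}

\subsection{Examples}

\begin{example}\label{ExLinear}
Let $\Gamma$ be a finite Markov chain with rates $\lambda(\gamma,\theta)$ and compensated jump measure $\tilde q$, and let $\mathcal E:=\{\lambda>0\}$. With mode-dependent coefficients, the system of \cite{Goreac} reads
\begin{equation}\label{lin}
dX_t=\big(A_{\Gamma_t}X_t+B_{\Gamma_t}u_t\big)dt+\int_EC_{\Gamma_{t-},\theta}X_{t-}\,\tilde q(dt,d\theta).
\end{equation}
It has the form (\ref{sys}) on $O=\R^n$, with
\[f_\gamma(x,u)=\hat A_\gamma x+B_\gamma u,\qquad \hat A_\gamma:=A_\gamma-\sum_{\theta\neq\gamma}\lambda(\gamma,\theta)C_{\gamma,\theta},\qquad g_{\gamma,\theta}(x)=(I_n+C_{\gamma,\theta})x.\]
Let $K_\gamma:=[B_\gamma,\hat A_\gamma B_\gamma,\ldots,\hat A_\gamma^{n-1}B_\gamma]$. Then $\mathfrak L_\gamma(x)=\operatorname{Im}K_\gamma+\R\hat A_\gamma x$, and the orbit of $0$ is $\operatorname{Im}K_\gamma$. Hence (H1) and (H2) are equivalent to
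\begin{equation}\label{Kalman}
\operatorname{Rank}K_\gamma\geq3\ \text{ for }\gamma\in E,\qquad \operatorname{Rank}\big[(I_n+C_{\gamma,\theta})K_\gamma\big]\geq2\ \text{ for }(\gamma,\theta)\in\mathcal E.
\end{equation}
\end{example}

\begin{example}
Consider a gene with messenger $x_1$, protein $x_2$ and dimer $x_3$, and let a scalar control modulate transcription:
\[\dot x_1=k_\gamma u-x_1,\qquad \dot x_2=x_1-x_2-2x_2^2+2x_3,\qquad \dot x_3=x_2^2-x_3 .\]
Here $k_\gamma>0$, $U\subset(0,\infty)$, $O=(0,\infty)^3$, and $X$ does not jump. The orthant is invariant and $x_1+x_2+2x_3$ grows at most linearly, so Assumption \ref{AssCoeff} holds. Successive brackets with the drift show that the Lie algebra contains $\partial_1$, $\partial_2$ and $x_2\partial_3$. Thus (H1) and (H2) hold.
\end{example}

\section{Data Approximately Reachable in Closed Loop}\label{SecMain}
\subsection{The Main Result}

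\begin{thm}\label{ThMain}
Under Assumption \ref{AssCoeff}, the following are equivalent.
\begin{itemize}
\item[1.] The conditions (H1) and (H2) hold.
\item[2.] For every noise satisfying Assumption \ref{AssNoise}, the set $\{u^\kappa:\kappa\text{ is a smooth feedback}\}$ is dense in $\mathcal U$.
\end{itemize}
\end{thm}

The next statement follows at once from the continuity of $u\mapsto X^u$ and dominated convergence.

\begin{cor}\label{CorReach}
Assume (H1) and (H2), and fix a noise.
\begin{itemize}
\item[1.] Every approximately reachable target is approximately reachable in closed loop.
\item[2.] Let $G(\omega,X,u)$ be measurable, continuous in $(X,u)$ for the uniform and $\mathbb L^1$ norms, and dominated by an integrable random variable. Then $\EE[G(\cdot,X^u,u)]$ has the same infimum over smooth feedbacks as over $\mathcal U$.
\end{itemize}
\end{cor}

\subsection{Piecewise Linear Systems}

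\begin{cor}\label{CorLinear}
Consider the system (\ref{lin}) under the conditions (\ref{Kalman}), and fix $X_0=x\in\R^n$. The controls generated by bounded smooth maps $\kappa:E\times\R^n\to\R^d$ are dense in the space of all square-integrable predictable $\R^d$-valued controls. Consequently, the terminal values generated by these two classes have the same closure in $\mathbb L^2(\Omega;\R^n)$.
\end{cor}

In particular, any cost that is continuous on square-integrable controls has the same infimum over both classes. This applies to the costs $J$ and $J^N$ used in \cite{Goreac} to characterize reachability.

\begin{remark}
Time-dependent feedback is the special case in which the state contains a clock $\dot x_0=1$. For (\ref{lin}), the clock adds one to the Lie rank and to the rank of the jumps. Hence feedbacks $\kappa(t,\gamma,x)$ are dense as soon as $\operatorname{Rank}K_\gamma\geq2$ and $(I_n+C_{\gamma,\theta})K_\gamma\neq0$ for all modes and transitions. The system in \cite[Section 3.2.2]{Goreac} satisfies these weaker conditions but not (\ref{Kalman}).
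\end{remark}

\subsection{Polynomial Networks}

Equations of the form
\begin{equation}\label{massaction}
\dot X^i_t=X_t^i\,p^i_{\Gamma_t}(X_t),\qquad 1\leq i\leq n,
\end{equation}
with polynomial $p^i_\gamma$, describe uncontrolled mass-action networks. Each monomial is a reaction that creates or destroys one molecule of one of its reactants.

\begin{cor}\label{CorSpecies}
Let $n\geq3$ and $O=(0,\infty)^n$, and fix a noise. Let $Y$ be a continuous adapted $O$-valued process with $Y_0=X_0$. For every $\varepsilon>0$, there are polynomials $p^i_\gamma$ such that, with probability at least $1-\varepsilon$, the solution of (\ref{massaction}) exists on $[0,T]$ and $\sup_{t\leq T}|X_t-Y_t|\leq\varepsilon$.

If $n\leq2$ and $\PP(T_1>T)>0$, this conclusion fails for some deterministic $X_0$ and $Y$.
\end{cor}

For $n\geq3$, continuous non-anticipating data of finite precision therefore cannot rule out the class (\ref{massaction}) as a whole. Validation requires a prior restriction, such as a bound on the order of the reactions.

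\section{Structural Representation of Controls. Elements of the Construction}\label{SecStruct}
\subsection{Structure Elements}

For $v\in\UU$, let $a^{\gamma,x,v}:[0,T]\to O$ solve $\dot a=f_\gamma(a,v)$ with $a(0)=x$. A \textit{strategy} is a sequence $\varphi=(\varphi_j)_{j\geq0}$, where $\varphi_j$ is a Borel function of $e_j$ with values in $\UU$. It generates the control
\[u_t=\varphi_j(e_j)(t-T_j)\qquad\text{on }\{T_j<t\leq T_{j+1}\}.\]
Every $u\in\mathcal U$ has this form (see \cite{Bremaud,CFJ}). On $\{T_j\leq T\}$, we define
\[y_j:=X^u_{T_j},\qquad a_j:=a^{\gamma_j,y_j,\varphi_j(e_j)},\qquad Z_j:=\bigcup\big\{a_i([0,T]):\ i<j,\ \gamma_i=\gamma_j\big\}.\]
Thus $y_{j+1}=g_{\gamma_j,\gamma_{j+1}}(a_j(S_{j+1}))$. The \textit{arc} $a_j$ is followed for the full duration $T$, as if no further jump occurred. Strategies, identified up to null sets, form a complete metric space $\mathcal S$ for the distance
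\[\sum_{j\geq0}2^{-j}\,\EE\big[\norm{\varphi_j(e_j)-\varphi'_j(e_j)};\,T_j\leq T\big].\]
Convergence in $\mathcal S$ implies convergence of the controls in $\mathcal U$, and convergence of each $y_j$ and $a_j$ in probability.

\subsection{Reduction to the Last Post-Jump State}

For $c\in\R$, let $N_c$ be the set of $y\in\R^n$ such that $y^k=P(y^i)+c$ for some pair of coordinates $i\neq k$ and some polynomial $P$ with rational coefficients.

\begin{lemma}\label{LemMark}
Assume (H2). Let $(\gamma,\theta)\in\mathcal E$, $x\in O$, $v\in\UU$ and $\eta>0$. Let $m$ be a finite absolutely continuous measure on an interval $I\subset[0,T]$. Let $Z$ be either the complement of some $N_c$, or a finite union of Lipschitz curves. Then there is $v'\in\UU$, equal to $v$ outside $I$, such that
\[\norm{v'-v}<\eta\qquad\text{and}\qquad m\big\{s\in I:\ g_{\gamma,\theta}\big(a^{\gamma,x,v'}(s)\big)\in Z\big\}<\eta .\]
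\end{lemma}

\begin{thm}\label{ThGeneric}
Assume (H2), and fix a noise. The strategies with the following two properties form a residual, hence dense, subset of $\mathcal S$.
\begin{itemize}
\item[1.] There is a Borel map $H$ on $E\times O$ such that, for every $j$, one has $e_j=H(\gamma_j,y_j)$ almost surely on $\{T_j\leq T\}$.
\item[2.] For every $j$, one has $y_j\notin Z_j$ almost surely on $\{T_j\leq T\}$.
\end{itemize}
\end{thm}

By the first property, a generic strategy depends only on the last post-jump position. It is therefore a stationary piecewise open-loop policy of the kind used in \cite{Vermes,Davis}.

\subsection{Two Deterministic Tools}

The first tool treats a single arc. It relies on non-singular controls (compare \cite{Sontag}). The idea of putting trajectories in general position in order to obtain a feedback appears in \cite{Coron}.

\begin{lemma}\label{LemArc}
Assume (H1). Let $\gamma\in E$, $x\in O$, $v\in\UU$ and $\eta>0$. There is a smooth map $\kappa:\R^n\to\operatorname{int}U$ such that the solution of $\dot a=f_\gamma(a,\kappa(a))$, $a(0)=x$, is an embedding of $[0,T]$ and $\norm{\kappa\circ a-v}<\eta$.
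\end{lemma}

The second tool compresses a whole population into a random set that curves are unlikely to meet.

\begin{lemma}\label{LemThin}
Let $\Lambda\subset\R^d$ be compact and convex with non-empty interior. Consider the equation $dz/d\sigma=Y(\sigma,z,\lambda)$, $\lambda\in\Lambda$, on an open subset of $\R\times\R^{n-1}$, with $Y$ analytic in $(\sigma,z)$ and affine in $\lambda$. Assume that the fields $\partial_\sigma+Y(\cdot,\cdot,\lambda)$ generate a Lie algebra of dimension at least $3$ at every point. Let $\mu$ be a finite measure with compact support, and assume that all solutions starting near this support at $\sigma=0$ exist on $[0,\tau]$.

Then, for all $L,\eta>0$, there are $\Lambda$-valued maps $\lambda^\vartheta(\sigma,z)$ and compact sets $\Sigma^\vartheta\subset\R^{n-1}$, depending measurably on $\vartheta\in[0,1]^2$, with the following properties.
\begin{itemize}
\item[1.] Each $\lambda^\vartheta$ is Lipschitz in $z$, uniformly in $\sigma$, and continuous outside finitely many values of $\sigma$.
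\item[2.] Outside a set of pairs $(z_0,\vartheta)$ of $\mu\otimes d\vartheta$-measure at most $\eta$, the closed-loop solution starting from $z_0$ satisfies $z(\tau)\in\Sigma^\vartheta$.
\item[3.] For each curve of length at most $L$, the set of $\vartheta$ for which it meets $\Sigma^\vartheta$ has measure at most $\eta$.
\end{itemize}
\end{lemma}

\section{Conclusion and Perspectives}

For analytic switched systems, two rank conditions decide whether time-invariant feedback approximates all predictable controls for every noise. When they hold, the state itself serves as clock and memory. The necessity part concerns the density of controls. A particular target may well be reachable in closed loop when the conditions fail.

The feedbacks constructed here depend on the law of the noise, use the current mode, and vary on very fine scales. We give no bound on their derivatives or on the degrees in Corollary \ref{CorSpecies}. It would be interesting to find the best accuracy that can be achieved with a given Lipschitz constant, or in the presence of a small diffusion modelling finite numbers of molecules.

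\section{Proofs of Results}\label{SecProofs}

When the modes are fixed, we omit them from the notation. We begin with necessity.

\begin{proof}[Proof of Proposition \ref{PropNec}]
The chain starts at the mode $\gamma$ where the condition fails. The event $\{T_1>T\}$ has positive probability and is independent of $X_0$. Hence convergence in $\mathcal U$ forces, for each value of $X_0$, convergence in $\UU$ of the controls used in the absence of jumps.

\textit{Failure of (H1).} Let $M$ be an orbit of dimension at most $2$. If $M$ is a point and $X_0\in M$, then closed-loop controls are constant before $T_1$, so they are not dense. Otherwise, we claim that there are points $x^1\neq x^2$ in $M$ and constants $u^1\neq u^2$ in $U$ with the following property: if $v^i$ is close to $u^i$ in $\UU$ for $i=1,2$, then the curves $a^{x^i,v^i}([0,T/2])$ intersect. Write $F_i:=f(\cdot,u^i)$ and let $\delta>0$ be small.
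\begin{itemize}
\item If $\dim M=1$, choose $x\in M$ and $u^1\neq u^2$ such that $F_1(x)$ and $F_2(x)$ are non-zero and point the same way. Take $x^1=x$ and $x^2=e^{-\delta F_2}x$, and use the intermediate value theorem.
\item If $\dim M=2$, the fields $f(\cdot,u)$ are not everywhere parallel on $M$. Choose $x$, $u^1$, $u^2$ with $F_1(x)$ and $F_2(x)$ independent, and take $x^i=e^{-\delta F_i}x$. A transversal crossing in a surface persists under uniformly small perturbations of the two curves.
\end{itemize}
Let $X_0$ be uniform on $\{x^1,x^2\}$, and let $u\equiv u^i$ on $\{X_0=x^i\}$. Two closed-loop trajectories that meet use the same control afterwards, up to a time shift. So if both errors in $\UU$ were small, their sum would be at least $T|u^1-u^2|/2$. Hence $u$ cannot be approximated.

\textit{Failure of (H2).} We may assume (H1). Let $g=g_{\gamma,\theta}$ have rank at most $1$ everywhere on an orbit $M$. We claim that there are $x^1\neq x^2$ in $M$, a constant $\bar u\in U$ and a non-zero measure $\nu$ with the following property: if the control before $T_1$ is close to $\bar u$ in $\UU$, then for both initial points the law of $X_{T_1}$ on $\{T_1\leq T/2,\ \gamma_1=\theta\}$ dominates $\nu$.

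This is clear if $g$ is constant on $M$. Otherwise, on some open subset of $M$, the map $g$ factors through a real-valued submersion $z$. For some $\bar u$, the field $F=f(\cdot,\bar u)$ satisfies $Fz\neq0$ at some point $x^1$ of this subset. Take $x^2=e^{-\delta F}x^1$. Under controls close to $\bar u$, both trajectories make $z$ sweep a fixed non-degenerate interval during $[0,3\delta]$, at bounded speed. The density of $T_1$ on $\{\gamma_1=\theta\}$ is bounded below on $[0,3\delta]$. So both laws of $z(X_{T_1-})$ dominate a fixed multiple of Lebesgue measure on that interval, which proves the claim.

Let $X_0$ be uniform on $\{x^1,x^2\}$ and choose $u^1\neq u^2$. On $\{X_0=x^i\}$, let $u$ equal $\bar u$ up to $T_1$ and $u^i$ afterwards. On $\{\gamma_1=\theta,\ S_2>T/2\}$, the function $u^\kappa_{T_1+\cdot}$ on $(0,T/2]$ is determined by $X_{T_1}$. Integrating against $\nu$ bounds the error below by a fixed positive multiple of $|u^1-u^2|$.
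\end{proof}

We turn to the structural results.

\begin{proof}[Proof of Lemma \ref{LemMark}]
Fix $c\in\R$ and write $y(s):=g(a^{x,v'}(s))$. It suffices to find $v'$ close to $v$, and finitely many intervals carrying all but an arbitrarily small part of $m$, such that on each of them
\begin{equation}\label{track}
y^k=P(y^i)+c,\qquad y^i\text{ is }C^1\text{ with non-vanishing derivative},
\end{equation}
for some $i\neq k$ and some rational polynomial $P$. This settles the case $Z=\R^n\setminus N_c$. If $Z$ is a finite union of Lipschitz curves, its projections $Z^{ik}$ on the coordinate planes have zero area. By Fubini's theorem, we can choose $c$ such that all the sets $\{t:(t,P(t)+c)\in Z^{ik}\}$ are null. Then (\ref{track}) gives $y(s)\notin Z$ for almost every $s$ in these intervals.

We approximate $v$ on $I$ by a step function and treat the steps in turn. Hence we may assume that $v\equiv\bar u\in\operatorname{int}U$ on $I$.

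\underline{Step 1.} (A relative degree)
Let $M$ be the orbit of $x$. By (H2), two components $z_1=g^i$ and $z_2=g^k$ satisfy $dz_1\wedge dz_2\not\equiv0$ on $M$. As $z_1$ is not constant, the values $u$ with $f(\cdot,u)z_1\equiv0$ lie in a proper affine subspace. Moving $\bar u$ slightly, we may assume that $F:=f(\cdot,\bar u)$ satisfies $Fz_1\not\equiv0$. On the dense open set $M^\circ:=\{Fz_1\neq0\}$, define
\[D:=F/(Fz_1),\qquad G_l:=f^l-(f^lz_1)D,\quad 1\leq l\leq d.\]
Then $Dz_1=1$ and $G_lz_1=0$. These fields generate the same module over analytic functions as $f^0,\ldots,f^d$. Together with their brackets, they therefore span the tangent spaces of $M^\circ$.

Some function $G_lD^pz_2$ does not vanish identically. Otherwise, the span of $1,z_1,z_2,Dz_2,D^2z_2,\ldots$ would be stable under $D$ and annihilated by every $G_l$, hence by every bracket involving a $G_l$. Then $dz_1$ and $dz_2$ would vanish on a common hyperplane at each point of $M^\circ$, a contradiction.

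Take $p\geq0$ minimal and a corresponding $l$. For large $N$, the function $\Xi:=(Fz_1)^NG_lD^pz_2$ extends analytically to $M$ and vanishes outside $M^\circ$. By (O2), we can reach $\{\Xi\neq0\}$ during an arbitrarily short initial part of $I$. We then apply $\bar u$ and call the resulting trajectory $a$. The analytic function $\Xi(a(s))$ has finitely many zeros on the rest of $I$. So finitely many disjoint compact intervals without zeros carry all but an arbitrarily small part of $m$.

\underline{Step 2.} (Exact tracking)
Let $[s_0,s_1]$ be one of these intervals. Near $a([s_0,s_1])$, add a small quantity $w$ to the $l$-th component of $\bar u$, and use $z_1$ as the independent variable. The dynamics become
\[\frac{dx}{dz_1}=D+\varpi G_l,\qquad \varpi:=\frac{w}{Fz_1+w\,f^lz_1},\]
and every small $\varpi$ is produced by a small $w$. By the minimality of $p$, the derivatives of $z_2$ of order $q\leq p$ are $D^qz_2$. The derivative of order $p+1$ is $D^{p+1}z_2+\varpi\,G_lD^pz_2$.

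Along $a$, we have $z_2=\zeta(z_1)$, with $\zeta$ analytic near the compact range of $z_1$. Let $\tilde x\in M$ be close to $a(s_0)$, and let $P+c$ be $C^{p+2}$-close to $\zeta$ on a slightly larger interval. By a correction supported in a prescribed neighbourhood of $z_1(a(s_0))$, we change $P+c$ into a smooth function $\tilde\zeta$, still $C^{p+2}$-close to $\zeta$, with $\tilde\zeta^{(q)}(z_1(\tilde x))=D^qz_2(\tilde x)$ for $q\leq p$. Starting from $\tilde x$, apply
\[\varpi=\frac{\tilde\zeta^{(p+1)}(z_1)-D^{p+1}z_2}{G_lD^pz_2}.\]
For $(\tilde x,\tilde\zeta)=(a(s_0),\zeta)$, the solution is $a$ and $\varpi=0$. By continuous dependence, the new solution exists on $[s_0,s_1]$, stays close to $a$ and uses a small $w$. Along it, $z_2=\tilde\zeta(z_1)$, since both sides have the same initial $p$-jet and the same derivative of order $p+1$. This gives (\ref{track}) outside an arbitrarily short initial part of $[s_0,s_1]$.

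We do this on each interval and use $\bar u$ in between, choosing the tolerances from the last interval to the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThGeneric}]
For finite measures on $O$, let $\ov(\nu,\nu')$ be the infimum of $\int h\,d\nu+\int(1-h)\,d\nu'$ over continuous $h:O\to[0,1]$. It is upper semicontinuous under weak convergence. By regularity, it equals the infimum of $\nu(N)+\nu'(O\setminus N)$ over Borel sets $N$. In particular, it vanishes exactly when $\nu\perp\nu'$.

At level $k$, partition $O$ by dyadic cubes of side $2^{-k}$, and partition $(0,T]$ into $2^k$ equal intervals. A \textit{cell} of length $j$ is a set of histories $e_j$ obtained by prescribing the modes, the cube containing $X_0$ and the intervals containing $S_1,\ldots,S_j$. Its \textit{parent} is the corresponding cell of length $j-1$. Let $\nu_C^\varphi$ be the law of $y_j$ on the event $\{e_j\in C,\ T_j\leq T\}$. For rational $\eta>0$, consider the countably many sets
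\[\big\{\varphi:\ov(\nu_C^\varphi,\nu_{C'}^\varphi)<\eta\big\}\qquad\text{and}\qquad\big\{\varphi:\PP(T_j\leq T,\ \gamma_j=\theta,\ y_j\in Z_j)<\eta\big\},\]
where $C\neq C'$ have the same level and the same last mode, and $j\geq1$. They are open, by semicontinuity and by the compactness of $Z_j$. We show that they are dense.

Consider a set of the first kind, and let $\theta$ be the common last mode. If both cells have length $0$, the measures are mutually singular for all $\varphi$. Otherwise, name the cells so that the length $j$ of $C'$ is at least that of $C$. If they have the same parent, require also that the last interval $I$ of $C'$ comes after that of $C$.

Given $\varphi$, choose $c$ with $\nu_C^\varphi(N_c)=0$. All but countably many $c$ will do, because the level sets of each function $y^k-P(y^i)$ are disjoint. For $e$ in the parent of $C'$, set
\[m_e(ds):=\PP(S_j\in ds,\ \gamma_j=\theta\mid e_{j-1}=e).\]
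This measure is absolutely continuous, and it vanishes if the transition is not permitted. Apply Lemma \ref{LemMark} with $x=y_{j-1}$, $v=\varphi_{j-1}(e)$, $m=m_e$ restricted to $I$, and $Z=\R^n\setminus N_c$. The admissible pairs $(e,v')$ form a Borel set with non-empty sections for almost every $e$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, it admits a selection that is Borel after modification on a null set. Replace $\varphi_{j-1}(e)$ by this selection.

The new strategy is $\eta$-close to $\varphi$, and its measure $\nu_{C'}$ gives mass less than $\eta$ to the complement of $N_c$. The measure $\nu_C$ is unchanged. Indeed, $C$ is shorter than $C'$, or has another parent, or has its last jump before the interval $I$. Since $\eta$ can be decreased at will in this construction, density follows.

For a set of the second kind, note that on $\{\gamma_j=\theta\}$ the set $Z_j$ involves only arcs $a_i$ with $i\leq j-2$. It is a function of $e_{j-1}$ and does not depend on $\varphi_{j-1}$. The same argument applies with $I=[0,T]$ and $Z=Z_j$.

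By Baire's theorem, the intersection of all these sets is dense. Its elements have property 2. Moreover, at each level, the countably many measures $\nu_C$ with a given last mode are carried by disjoint Borel sets. Hence the cell of $e_j$ is almost surely a Borel function of $(\gamma_j,y_j)$, and this function does not depend on $j$. Letting $k\to\infty$ gives property 1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemArc}]
Let $M$ be the orbit of $x$. For a control $v$ with trajectory $a$ and flow $\Phi_s$, set
\[b_v(s):=D\Phi_s(x)^{-1}\big[f^1,\ldots,f^d\big](a(s)):\R^d\to T_xM.\]
Let $R_v$ be the span of the ranges of the $b_v(s)$, $s\in[0,T]$. We call $v$ \textit{regular} if $R_v+\R f^0(x)=T_xM$.

Regularity is an open condition in $\UU$, and regular controls exist by (O2) and (O3). Hence there is a regular polynomial control $v_1$ with values in $\operatorname{int}U$. For any other polynomial control $v_0$ with values in $\operatorname{int}U$, the control $(1-t)v_0+tv_1$ is regular for all but finitely many $t\in[0,1]$, by analyticity in $t$. So regular polynomials are dense in the Baire space $\mathcal C:=C([0,T];\operatorname{int}U)$.

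Let $v$ be a regular polynomial. Since $b_v$ is analytic, its values on any subinterval span $R_v$. Moreover,
\[D\Phi_t(x)^{-1}\dot a(t)=f(x,v(0))+\int_0^tb_v(s)\dot v(s)\,ds\in f^0(x)+R_v.\]
Thus, for $s<t$, smooth variations of $v$ supported in $(s,t)$, together with a variation of $t$, move $a(t)$ in every direction of $M$. We can also vary $v(t)$ freely and cancel the first-order effect on $a(t)$ by such a variation. Consequently, for $0<s<t$, the maps
\[(t,v)\mapsto(a(t),v(t))\in M\times\R^d,\qquad (t,v)\mapsto a(t)\in M,\qquad (s,t,v)\mapsto(a(s),a(t))\in M^2\]
have surjective differentials. We want them to avoid, respectively, the set $\mathcal D:=\{f=0\}$, the point $x$ and the diagonal.

The last two sets have codimension $\dim M\geq3$. The set $\mathcal D$ has Hausdorff codimension at least $2$. This is clear over the points $y$ where $f^1,\ldots,f^d$ have rank at least $2$. At any other $(y,u)\in\mathcal D$, the point $y$ lies in the proper analytic subset of $M$ where $f^0,\ldots,f^d$ are parallel. Furthermore, $f^l(y)\neq0$ for some $l\geq1$, since otherwise all the fields would vanish at $y$. So the equation $f=0$ also determines $u_l$ locally as a smooth function of the other variables.

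In each case, the codimension exceeds the number of time variables. Restrict the time variables to a compact subset of $(0,T]$ or of $\{0<s<t\leq T\}$. A finite-dimensional space $V$ of smooth variations then makes the map a submersion near this compact set. The preimage of the set to be avoided has dimension less than $\dim V$, so almost every small variation in $V$ avoids it. Avoidance on a compact set of times is therefore an open and dense condition in $\mathcal C$. The same is true of the condition $f(x,v(0))\neq0$.

By Baire's theorem, $a$ is a $C^1$ embedding for a dense set of $v\in\mathcal C$. This property is open in $\mathcal C$, so it holds for some smooth $\tilde v$ that is $\eta$-close in $\UU$ to the control in the statement. Let $\tilde a$ be its trajectory. Extend $\tilde v$ smoothly to $\R$ with values in $\operatorname{int}U$, and choose a smooth $h:\R^n\to\R$ with $h(\tilde a(s))=s$. Then $\kappa:=\tilde v\circ h$ has the required properties.
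\end{proof}

\begin{proof}[Proof of Lemma \ref{LemThin}]
\underline{Step 1.} (Two directions of action)
Choose affinely independent $\lambda^0,\ldots,\lambda^d\in\operatorname{int}\Lambda$, and let $N:=3(d+1)$. For $s\in[0,\tau/N]^N$, run three times through these values, with durations $s_1,\ldots,s_N$. Let $\Psi_z(s)$ be the end point in $(\sigma,z)$-space of the solution starting from $(0,z)$. Any ordered triple of values can be obtained by setting the other durations to $0$. By (O2), $\Psi_z$ has rank at least $3$ at some $s$, and hence at almost every $s$ by analyticity. By Fubini's theorem, we can fix $s\in(0,\tau/N)^N$ such that this holds for $\mu$-almost every $z$.

Let $\bar\lambda$ be the corresponding step control, continued by its last value up to $\tau$, and let $\Phi_\sigma$ be its flow. With $\lambda=\bar\lambda(\sigma)+v$ and $y=\Phi_\sigma^{-1}(z)$, the equation becomes
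\[dy/d\sigma=b(\sigma,y)v,\]
where $b$ is locally Lipschitz, and smooth in $y$. The differences $\partial_i\Psi_z-\partial_{i+1}\Psi_z$ span at least a plane. By (O3), for $\mu$-almost every $y$, there are switching times $\alpha_1<\alpha_2<\tau$ and vectors $v_1,v_2$ such that the fields $b^i:=b(\alpha_i,\cdot)v_i$ are independent at $y$. We rescale the $v_i$ so that $\bar\lambda\pm v_i$ take values in $\Lambda$. Straightening $b^2$, we find smooth functions $h=(h_1,h_2)$ on a ball around $y$ with
\[b^1h_1\geq1,\qquad b^2h_1=0,\qquad b^2h_2=1.\]
Choose finitely many disjoint compact sets $K$ that carry all but $\eta/2$ of the mass of $\mu$, each contained in one such ball. Give them disjoint compact neighbourhoods $K'$ inside their balls. Let $\chi$ be a smooth cut-off supported in $K'$ and equal to $1$ near $K$. We describe the correction $v$ for one set $K$; the full correction is the sum over all of them.

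\underline{Step 2.} (Compression)
For $0<q<1/4$, let $\rho_q$ be the odd $1$-periodic function that equals $\min\{1,t/q,(1/2-t)/q\}$ on $[0,1/2]$. For small $\delta>0$, set $\delta_1:=\delta$, $\delta_2:=\delta^2$ and $q_i:=\delta^4/\delta_i$. Define
\[v:=-\chi(y)\,\rho_{q_i}\big(h_i(y)/\delta_i-\vartheta_i\big)\,v_i\qquad\text{for }\sigma\in[\alpha_i,\alpha_i+\delta_i],\ i=1,2,\]
and $v:=0$ otherwise. The resulting $\lambda^\vartheta$ has property 1.

A solution starting in $K$ moves by $O(\delta)$, so it stays where $\chi=1$. During the $i$-th interval, the quantity $t:=h_i/\delta_i-\vartheta_i$ satisfies $dt/d\sigma=-\beta\rho_{q_i}(t)/\delta_i$ with $\beta\geq1/2$. It ends within $q_i$ of $\mathbb Z$, unless it starts within $q_i$ of $\mathbb Z+1/2$. The state at time $\alpha_i$ does not depend on $\vartheta_i$, so this exception has $d\vartheta$-measure $2q_i$.

During the second interval, $|dh_1/d\sigma|\leq C\delta^2$, because $b^2h_1=0$ and $b$ is Lipschitz in $\sigma$. Hence $h_1$ changes by at most $C\delta^4$. Here and below, the constants do not depend on $\delta$ or $\vartheta$. Outside a set of $\vartheta$ of measure at most $2\delta^3+2\delta^2$, the final value of $h$ is therefore within $C'\delta^4$ of the lattice
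\[\mathcal L^\vartheta:=\delta(\mathbb Z+\vartheta_1)\times\delta^2(\mathbb Z+\vartheta_2).\]
Let $\Sigma^\vartheta$ be the union over $K$ of the sets $\Phi_\tau\{y\in K':\dist(h(y),\mathcal L^\vartheta)\leq C'\delta^4\}$. Property 2 holds for small $\delta$.

\underline{Step 3.} (Avoidance)
Extend $h\circ\Phi_\tau^{-1}$ from $\Phi_\tau(K')$ to a Lipschitz map $\R^{n-1}\to\R^2$. It sends a curve of length at most $L$ to a plane curve of bounded length. The $C'\delta^4$-neighbourhood of the latter has area $O(\delta^4)$. The expected number of points of $\mathcal L^\vartheta$ in a set is its area divided by $\delta^3$. So the curve meets $\Sigma^\vartheta$ with probability $O(\delta)$, uniformly over such curves. This gives property 3.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{ThMain}]
Proposition \ref{PropNec} shows that 2 implies 1. Conversely, assume (H1) and (H2), and fix a noise, $u\in\mathcal U$ and $\varepsilon>0$. Since $U$ is bounded, it suffices to find a smooth $\kappa$ such that $\int_0^T|u^\kappa_t-u_t|dt\leq\varepsilon$ outside an event of probability at most $\varepsilon$. To \textit{discard} will mean to remove an event of arbitrarily small probability. This is done finitely many times, and all statements refer to the event retained so far.

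\underline{Step 1.} (Finitely many feedbacks)
By density, we may assume that $u$ is generated by a strategy with the properties in Theorem \ref{ThGeneric}. Then $\varphi_j(e_j)=\psi(\gamma_j,y_j)$ for a Borel map $\psi:E\times O\to\UU$, and $(\gamma_j,y_j)$ also determines $j$. Using Lusin's theorem and discarding, we may assume the following:
\begin{itemize}
\item there are at most $J$ jumps;
\item $(\gamma_j,y_j)\in A_j$, where $A_0,\ldots,A_J$ are disjoint compact subsets of $E\times O$ on which $\psi$ is continuous;
\item $\dist(y_j,Z_j)>2r$ for some constant $r>0$.
\end{itemize}
Let $A_j'$ be disjoint compact neighbourhoods of the $A_j$. As $\UU$ is convex, the restriction of $\psi$ to $\bigcup A_j$ has a continuous $\UU$-valued extension to $\bigcup A'_j$ \cite{Dugundji}, which we still call $\psi$.

Fix $\eta>0$. The conclusion of Lemma \ref{LemArc} persists, with the same feedback, for nearby initial points. By compactness, we can split each $A'_j$ into finitely many Borel \textit{pieces}, each within one mode $\gamma$, and attach a smooth map $\R^n\to\operatorname{int}U$ to each piece. From every point $y$ of the piece, this map generates an embedded arc whose control is $\eta$-close to $\psi(\gamma,y)$.

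Consider the strategy that, at time $T_j$, adopts the feedback of the piece containing the current position (and a constant control if there is no such piece). By induction on $j$, its post-jump states, arcs and controls converge to the previous ones as $\eta\to0$. Fix a small $\eta$ and discard. From now on, $y_j$, $a_j$ and $Z_j$ refer to this \textit{reference strategy}. Its control is pathwise $\varepsilon/3$-close to $u$, and
\begin{equation}\label{margin}
(\gamma_j,y_j)\in A'_j,\qquad\dist(y_j,Z_j)>r.
\end{equation}
It remains to merge these finitely many feedbacks into one.

\underline{Step 2.} (Boxes)
Let $y$ belong to a piece with mode $\gamma$ and feedback $\kappa_0$. The field $F:=f_\gamma(\cdot,\kappa_0(\cdot))$ does not vanish at $y$. Hence there are a linear form $\sigma$, a neighbourhood $W$ of $y$ and a $d$-simplex $\Delta\subset U$ such that
\[\kappa_0(W)\subset\Delta,\qquad\sigma(f_\gamma(x,u'))\geq1\quad\text{for }(x,u')\in W\times\Delta.\]
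Shrinking $W$, we complete $\sigma$ to a chart by $n-1$ first integrals of $F$. A \textit{box} $Q$ is a product of compact intervals in this chart, with $\sigma\in[\sigma_0,\sigma_1]$. Its \textit{exit face} is $Q\cap\{\sigma=\sigma_1\}$. Every box in a sufficiently small neighbourhood $W'$ of $y$ has these properties:
\begin{itemize}
\item[(B1)] $\sigma_1-\sigma_0<T$, and any two trajectories of $F$ starting in $Q$ stay within $r/4$ of each other on $[0,T]$;
\item[(B2)] a trajectory of $F$ starting on the exit face does not meet $Q$ during $(0,T]$.
\end{itemize}
Indeed, $\sigma$ increases in $W$, so return times are bounded below. If (B2) failed for boxes shrinking to $y$, the arc starting from $y$ would return to $y$ within time $T$. This is impossible, because that arc is embedded.

After discarding, the points $(\gamma_j,y_j)$ lie in finitely many disjoint compact sets, each contained in one piece and in one of its neighbourhoods $W'$. Cover each of these sets by the boxes of a fine grid whose faces have probability zero, shrink the boxes slightly, and discard again. We obtain finitely many boxes $Q$, each with a mode $\gamma_Q$, a \textit{generation} $j_Q$ and a feedback $\kappa_Q$ inherited from its piece. Boxes of the same mode are disjoint. Each $y_j$ lies in a fixed compact subset of the interior of a box $Q_j=Q_j(\omega)$ with mode $\gamma_j$ and generation $j$, and $a_j$ is generated by $\kappa_{Q_j}$.

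\underline{Step 3.} (Random compression)
We modify each $\kappa_Q$ only in the slab $Q\cap\{\sigma\geq\sigma_1-\tau\}$, keeping its values there in $\Delta$. The \textit{auxiliary process} uses the modified feedback of $Q_j(\omega)$ for its $j$-th arc $\hat a_j$. An arc spends time at most $\tau$ in the slab and, by (B2), does not return to it. By Gronwall's inequality and induction on $j\leq J$, the auxiliary arcs and controls are $O(\tau)$-close to the reference ones, uniformly in $\omega$ and in the modifications. We fix $\tau$ so small that, for all modifications:
\begin{itemize}
\item the control changes by at most $\varepsilon/3$ in $\mathbb L^1$;
\item $\hat a_j$ starts in $Q_j$ before the slab, stays at a fixed positive distance from the lateral faces while in the box, and leaves through the exit face;
\item the lengths of the arcs are bounded by a constant.
\end{itemize}

Let $u^0,\ldots,u^d$ be the vertices of $\Delta$, and let $s_i(x):=\sigma(f(x,u^i))$. For convex weights $\lambda_0,\ldots,\lambda_d$, the control $\sum_i(\lambda_i/s_i)u^i\big/\sum_i(\lambda_i/s_i)$ belongs to $\Delta$. With $\sigma$ as time, it gives
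\[\frac{dx}{d\sigma}=\sum_{i=0}^d\lambda_i\,\frac{f(x,u^i)}{s_i(x)}.\]
In linear coordinates $x=(\sigma,z)$, this system is analytic and affine in $\lambda$. By (H1), its Lie rank is at least $3$. So Lemma \ref{LemThin} applies in the slab.

Let $F_Q$ be the unmodified closed-loop field. By (B2), the map $(t,p)\mapsto e^{tF_Q}p$, for $t\in[0,T]$ and $p$ in the exit face, is an injective immersion. It is therefore bi-Lipschitz. The projection $e^{tF_Q}p\mapsto p$ extends to a Lipschitz map $\Pi_Q$ from $\R^n$ to the hyperplane $\{\sigma=\sigma_1\}$. Let $L$ bound the lengths of all possible curves $\Pi_Q\circ\hat a_j$.

Give each box an independent uniform parameter $\vartheta_Q\in[0,1]^2$, and fix $\eta'>0$. We treat the boxes by increasing generation. On $\{Q_j=Q\}$, the point at which $\hat a_j$ enters the slab depends only on $\omega$ and on the parameters of earlier generations. Let $\mu_Q$ be its law on this event under $\PP\otimes d\vartheta$. Lemma \ref{LemThin}, applied with $\mu_Q$, $L$ and $\eta'$, provides the modification of $\kappa_Q$. It also provides a compact set $\Sigma_Q$, depending on $\vartheta_Q$, which we intersect with the exit face. Define the compact \textit{tube}
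\[\mathcal T_Q:=\big\{e^{tF_Q}p:\ t\in[0,T],\ p\in\Sigma_Q\big\}.\]
We call $(\omega,\vartheta)$ \textit{good} if each of its arcs satisfies:
\begin{itemize}
\item[(G1)] $\hat a_j$ leaves $Q_j$ through $\Sigma_{Q_j}$, so that it is contained in $Q_j\cup\mathcal T_{Q_j}$;
\item[(G2)] $\hat a_j$ does not meet $\mathcal T_Q$ for any box $Q\notin\{Q_0,\ldots,Q_j\}$.
\end{itemize}
By property 2 of the lemma, (G1) fails with probability at most $\eta'$ per box. In (G2), the arc $\hat a_j$ does not depend on $\vartheta_Q$. If it meets $\mathcal T_Q$, then $\Pi_Q\circ\hat a_j$ meets $\Sigma_Q$. By property 3, this has probability at most $\eta'$ for each pair $(j,Q)$.

The number of boxes was fixed before $\eta'$. By Fubini's theorem, we can therefore fix the parameters $\vartheta$ and discard all $\omega$ that are not good. The arcs and tubes are compact, so after discarding once more, the distances in (G2) are at least some constant $r'>0$.

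\underline{Step 4.} (Separation)
Let $\mathcal G_Q$ be the union of the arcs $\hat a_j(\omega)$ over all retained $\omega$ with $Q_j(\omega)=Q$. We claim that $\dist(\mathcal G_Q,\mathcal G_{Q'})>0$ for distinct boxes of the same mode.

Assume $j:=j_Q\leq j':=j_{Q'}$, and consider arcs $\hat a_j(\omega)\subset\mathcal G_Q$ and $\hat a_{j'}(\omega')\subset\mathcal G_{Q'}$. The box $Q'$ is not among $Q_0(\omega),\ldots,Q_j(\omega)$, because $Q'\neq Q$ and $j'\geq j$. By (G2), the first arc is at distance at least $r'$ from $\mathcal T_{Q'}$. By (G1), it remains to separate $\hat a_{j'}(\omega')\cap Q'$ from $Q\cup\mathcal T_Q$. The boxes $Q$ and $Q'$ are at positive distance. For the tube, there are two cases.
\begin{itemize}
\item If $Q_j(\omega')\neq Q$, then (G2) gives $\dist(\hat a_{j'}(\omega'),\mathcal T_Q)\geq r'$.
\item If $Q_j(\omega')=Q$, then $j<j'$ and the reference arc $a_j(\omega')$ is contained in $Z_{j'}(\omega')$. By (B1), $\mathcal T_Q$ lies within $r/4$ of this arc, and $Q'$ lies within $r/4$ of $y_{j'}(\omega')$. By (\ref{margin}), $\dist(Q',\mathcal T_Q)\geq r/2$.
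\end{itemize}
These bounds do not depend on $\omega$ or $\omega'$, which proves the claim.

\underline{Step 5.} (Smoothing and gluing)
Choose smooth cut-offs $\chi_Q:\R^n\to[0,1]$ that equal $1$ on a neighbourhood of the closure of $\mathcal G_Q$ and have disjoint supports within each mode. Let $\tilde\kappa_Q$ be a mollification of the modified feedback of $Q$. It is $U$-valued by convexity.

Near an arc of $\mathcal G_Q$, the modified feedback is discontinuous only across finitely many level sets of $\sigma$. There, the mollifications take values in $\Delta$, so $\sigma$ can still be used as time. They are uniformly Lipschitz in $z$ and converge outside these level sets. By Gronwall's inequality and induction on $j$, the auxiliary arcs and controls built with the $\tilde\kappa_Q$ converge to the previous ones, for each retained $\omega$, as the mollification parameter tends to $0$. Fix a small parameter and discard. The new arcs then lie in $\{\chi_{Q_j}=1\}$, and the control has changed by at most $\varepsilon/3$.

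Finally, fix $u_*\in U$ and set
\[\kappa(\gamma,x):=u_*+\sum_{Q:\ \gamma_Q=\gamma}\chi_Q(x)\big(\tilde\kappa_Q(x)-u_*\big).\]
This is a smooth feedback, and $\kappa(\gamma_j,\cdot)$ agrees with $\tilde\kappa_{Q_j}$ along the $j$-th arc. By uniqueness, $X^\kappa$ coincides with the auxiliary process on the retained event. There, $\int_0^T|u^\kappa_t-u_t|dt\leq\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorLinear}]
By truncation, it suffices to approximate a control with values in a closed ball $U$. Example \ref{ExLinear} and Theorem \ref{ThMain} give smooth $U$-valued feedbacks whose controls converge to it in $\mathcal U$. As they are uniformly bounded, they also converge in $\mathbb L^2$. The assertion on terminal values follows from the standard estimate $\EE|X^u_T-X_T^{u'}|^2\leq c\,\EE\int_0^T|u_t-u'_t|^2dt$ for (\ref{lin}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSpecies}]
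Let $L:=\log Y$ componentwise, with $L_t:=L_0$ for $t<0$. The predictable processes $u_t:=(L_t-L_{t-h})/h$ satisfy $L_0+\int_0^\cdot u_sds\to L$ uniformly as $h\to0$. Fix a small $h$, and truncate $u$ to a ball $U$ so large that it is unchanged with high probability.

For $n\geq3$, the system $\dot x=u$ on $\R^n$, with no jump in the state, satisfies (H1) and (H2). By Theorem \ref{ThMain}, there is a smooth $\kappa$ such that the solution of $\dot X^i=X^i\kappa^i(\Gamma_t,\log X)$ is uniformly close to $Y$ with high probability. With high probability, $\Gamma$ stays in a fixed finite set and this solution stays in a fixed compact subset of $O$. On a compact neighbourhood of that subset, approximate the functions $\kappa^i(\gamma,\log x)$ uniformly by polynomials $p^i_\gamma$. Gronwall's inequality gives the first assertion.

For the second, choose $\gamma$ with $\PP(\gamma_0=\gamma,\ T_1>T)>0$. On this event, $X$ solves an autonomous equation. If $n=1$, then $X$ is monotone and cannot approximate a non-monotone $Y$. If $n=2$, let $Y$ be a smooth curve with a transversal self-crossing at times $0<s_1<s_2<T$. A trajectory close to $Y$ meets itself at nearby times, and then repeats itself by uniqueness. In the limit, we would get $Y_{s_1+t}=Y_{s_2+t}$ for small $t>0$, contrary to transversality.
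\end{proof}

\end{document}
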